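# On the Identifying Power of Generalized Monotonicity under Support Restrictions on Potential Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Huang, Moon, Shaikh and Vytlacil (2024) show that generalized monotonicity cannot tighten the identified set for average potential outcomes beyond instrument exogeneity, provided that potential outcomes are unrestricted. We ask which restrictions on the support of the vector of potential outcomes preserve this conclusion. We give a necessary and sufficient condition when all variables take finitely many values and the instrument takes at least as many values as the treatment. With two treatments, every support restriction preserves the conclusion. With four or more, a restriction does so if and only if the range of each potential outcome given all the others equals its range given any one of them. With three treatments the class is larger, and it shrinks when the instrument acquires a fourth value. Under monotone treatment response, with $K$ treatments and an outcome whose least value is zero, generalized monotonicity can multiply the sharp lower bound on an average potential outcome by $K-1$, and no stronger restriction on potential treatments can do more. For $K\ge3$, the two assumptions together can point identify an average treatment effect that neither identifies alone.

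## 1 Introduction

For a multi-valued outcome, treatment and instrument, Bai et al. (2024) show that a condition they call generalized monotonicity has no identifying power beyond instrument exogeneity for average potential outcomes. That is, whenever the data are consistent with the condition, imposing it leaves the identified set unchanged. The same holds for every stronger restriction on potential treatments. Their theorem extends a result of Balke and Pearl (1997) on the monotonicity condition of Imbens and Angrist (1994), and it assumes that potential outcomes are unrestricted. A researcher who finds the resulting bounds too wide will, however, often restrict potential outcomes, for instance by assuming monotone treatment response (Manski, 1997). This paper asks for which such restrictions generalized monotonicity remains uninformative.

We answer this question for every restriction on the support of the vector of potential outcomes, assuming that all variables take finitely many values and that the instrument takes at least as many values as the treatment. The answer involves a *range condition*: the smallest and largest values of a potential outcome that are compatible with all the other potential outcomes must already be determined by any one of them. With two treatments the condition is automatic, and generalized monotonicity never has identifying power. With four or more treatments, it has none if and only if the condition holds. With three treatments there are further restrictions under which it has none, and we describe them exactly. For any number of treatments, the range condition is necessary and sufficient for all stronger restrictions on potential treatments to lack identifying power as well.

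Many shape restrictions are connected, in the sense that one can pass between any two admissible vectors by changing one coordinate at a time. For such restrictions and three or more treatments, the classification becomes a symmetry: generalized monotonicity has identifying power given the restriction if and only if the restriction has identifying power given generalized monotonicity.

The interaction can be large. We construct a trial with $K$ arms in which the identified set for the average treatment effect (ATE) of the highest versus the lowest treatment is $[2/(K-1)-1,\,1]$ under generalized monotonicity and $[1/(K-1),\,1]$ under monotone treatment response. Under both it is $\{1\}$. The factor $K-1$ is the largest possible for lower bounds on average potential outcomes under monotone treatment response. Computing the sharp bounds under both assumptions is NP-hard when $K$ is part of the input.

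The closest earlier work on this interaction treats a binary treatment. Bhattacharya et al. (2008) compare bounds from threshold-crossing models with those of Manski and Pepper (2000). Machado et al. (2019) show that instrument monotonicity has identifying power when the outcome is monotone in the treatment in an unknown direction; Remark 3.1 reconciles this with our result. Kolesár et al. (2026) give conditions, including that one potential outcome is known, under which it has no identifying power for policy effects. With unrestricted outcomes, Kitagawa (2021) and Kamat (2019) study marginal and joint distributions, respectively. Bai, Shaikh and Vytlacil (2026) show how to measure identifying power for a given pair of finite models by linear programming. Our two-treatment case is elementary. The main contribution is the classification of all support restrictions with three or more treatments.

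Section 2 sets out the model, and Section 3 states the results. Sections 4 and 5 give examples on each side of the classification. Proofs are in the Appendix.

## 2 Setup and Notation

Let $Y\in\mathcal Y\subset\mathbb R$ be an outcome, $D\in\mathcal D=\{0,\dots,K-1\}$ a treatment and $Z\in\mathcal Z$ an instrument. Each of these sets is finite with at least two elements, and each value of $Z$ has positive probability. Let $\mathbf Y=(Y_d:d\in\mathcal D)$ and $(D_z:z\in\mathcal Z)$ be the potential outcomes and treatments, with $D=D_Z$ and $Y=Y_D$.

We write $Q$ for the distribution of $(\mathbf Y,(D_z),Z)$ and $P$ for that of $(Y,D,Z)$. We say that $Q$ *rationalizes* $P$ if it induces $P$. A model $\mathbf Q$ is a set of distributions $Q$, and $P$ is *consistent* with $\mathbf Q$ if some $Q\in\mathbf Q$ rationalizes it. Fix a nonempty set $\mathcal S\subseteq\mathcal Y^{\mathcal D}$, whose elements we call *profiles*.

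**Assumption 2.1 (Instrument Exogeneity).** $(\mathbf Y,(D_z:z\in\mathcal Z))$ is independent of $Z$ under $Q$.

**Assumption 2.2 (Support Restriction).** $Q\{\mathbf Y\in\mathcal S\}=1$.

**Assumption 2.3 (Generalized Monotonicity).** For each $d\in\mathcal D$ there is $z^*(d)\in\mathcal Z$ such that $Q\{D_z=d,\ D_{z^*(d)}\ne d\}=0$ for all $z\in\mathcal Z$.

Let $\mathbf Q_E(\mathcal S)$ be the model defined by Assumptions 2.1–2.2, and $\mathbf Q_{E,M}(\mathcal S)$ the model defined by Assumptions 2.1–2.3. A *selection model* consists of all $Q\in\mathbf Q_{E,M}(\mathcal S)$ under which the distribution of $(D_z:z\in\mathcal Z)$ lies in some given set. Thus $\mathbf Q_{E,M}(\mathcal S)$ is the largest selection model.

The parameter of interest is $\theta(Q)=(\theta_d(Q):d\in\mathcal D)$, where $\theta_d(Q)=\mathbb E_Q[Y_d]$. Its identified set is
$$\Theta_0(P,\mathbf Q)=\{\theta(Q):Q\in\mathbf Q\text{ rationalizes }P\}.$$
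Let $\underline\theta_d(P,\mathbf Q)$ and $\overline\theta_d(P,\mathbf Q)$ be the infimum and supremum of $\theta_d$ over this set. A selection model $\mathbf Q$ has *no identifying power under $\mathcal S$* if
$$\Theta_0(P,\mathbf Q)=\Theta_0(P,\mathbf Q_E(\mathcal S))\quad\text{for every $P$ consistent with }\mathbf Q .$$
The same terminology applies to a single bound $\underline\theta_d$ or $\overline\theta_d$. By the identifying power of generalized monotonicity we mean that of $\mathbf Q_{E,M}(\mathcal S)$.

We use the following known fact.

**Lemma 2.1** (Bai et al., 2024, Lemma 2.1). *Suppose $Q$ satisfies Assumptions 2.1 and 2.3 and rationalizes $P$. The values that can serve as $z^*(d)$ are exactly the maximizers of $P\{D=d\mid Z=z\}$ over $z$.*

Given $P$, we may therefore use the same map $z^*$ for all rationalizations in $\mathbf Q_{E,M}(\mathcal S)$. These rationalizations form a compact convex set, as do those in $\mathbf Q_E(\mathcal S)$.

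Finally, we identify a profile $s$ with the set of pairs $\{(j,s_j):j\in\mathcal D\}$. A pair $(j,y)$ that belongs to some profile is a *cell*, or more specifically a *$j$-cell*. Let $s_{-d}$ be $s$ without its $d$-cell. Put
$$X_z=(D_z,Y_{D_z}),\qquad X=(D,Y),\qquad p_z(x)=P\{X=x\mid Z=z\}.$$
A distribution $Q\in\mathbf Q_E(\mathcal S)$ with the correct distribution of $Z$ rationalizes $P$ if and only if each $X_z$ has distribution $p_z$. An individual *reveals* $x$ if $X_z=x$ for some $z$. She is a *never-taker* of $d$ if $D_z\ne d$ for all $z$, and an *always-taker* of $d$ if $D_z=d$ for all $z$.

## 3 Main Result

For a set of cells $F$ that is contained in some profile, define
$$\ell_d(F)=\min\{s_d:s\in\mathcal S,\ F\subseteq s\},\qquad u_d(F)=\max\{s_d:s\in\mathcal S,\ F\subseteq s\}.$$
We omit the braces when $F$ is a single cell.

**Assumption 3.1 (Range Condition).** For every $d\in\mathcal D$, $s\in\mathcal S$ and $a\in s_{-d}$,
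$$\ell_d(s_{-d})=\ell_d(a)\quad\text{and}\quad u_d(s_{-d})=u_d(a).$$

To describe how this condition may fail, let $\Gamma$ be the graph on the cells in which two cells are adjacent if some profile contains both. (Kaido and Ponomarev (2026) use a related compatibility graph to derive testable implications.) Fix a cell $a$ and delete it from $\Gamma$. Each component $\Lambda$ of the remaining graph that contains a neighbor of $a$ defines a *branch at $a$*,
$$B=\{s\in\mathcal S:a\in s,\ s\setminus\{a\}\subseteq\Lambda\}.$$
The branches at $a$ partition the profiles that contain $a$. We regard $a$ as part of the specification of a branch.

Let $B$ be a branch at a $j$-cell $a$, and let $d\neq j$. We say that $B$ is *informative for $\overline\theta_d$* if $u_d(s_{-d})<u_d(a)$ for some $s\in B$. It is *informative for $\underline\theta_d$* if $\ell_d(s_{-d})>\ell_d(a)$ for some $s\in B$. It is *informative* if it is informative for at least one bound. The range condition says that no branch is informative.

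**Theorem 3.1.** *Suppose $|\mathcal Z|\ge K$.*

*(a) If $K=2$, generalized monotonicity has no identifying power under any $\mathcal S$.*

*(b) If $K=3$ and $|\mathcal Z|=3$, it has no identifying power under $\mathcal S$ if and only if every informative branch is a Cartesian product.*

*(c) If $K=3$ and $|\mathcal Z|\ge4$, it has no identifying power under $\mathcal S$ if and only if every informative branch consists of a single profile.*

*(d) If $K\ge4$, it has no identifying power under $\mathcal S$ if and only if no branch is informative.*

*The same statements hold for each single bound $\underline\theta_d$ or $\overline\theta_d$, with "informative" replaced by "informative for that bound."*

These conditions involve only $\mathcal S$, and checking them does not require computing any identified set. Section 3.1 derives the identified set under the range condition and treats restrictions stronger than generalized monotonicity. Section 3.2 explains the three-treatment case and measures the identifying power that arises under monotone treatment response.

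### 3.1 Identified Sets under the Range Condition

**Theorem 3.2.** *(i) Suppose $\mathcal S$ satisfies Assumption 3.1. For any $\mathcal Z$, any selection model $\mathbf Q$ and any $P$ consistent with $\mathbf Q$,*
$$\Theta_0(P,\mathbf Q)=\Theta_0(P,\mathbf Q_E(\mathcal S))=\prod_{d\in\mathcal D}\Big[\mathbb E_P[\ell_d(X)\mid Z=z^*(d)],\ \mathbb E_P[u_d(X)\mid Z=z^*(d)]\Big].\tag{1}$$

*(ii) If Assumption 3.1 fails and $|\mathcal Z|\ge K$, then some selection model has identifying power under $\mathcal S$.*

When $\mathcal S=\mathcal Y^{\mathcal D}$, part (i) is the result of Bai et al. (2024), and its proof uses their device of resetting the outcomes of never-takers. Under a support restriction, the value of $Y_d$ for a never-taker of $d$ is limited by every outcome she reveals. The arm $z^*(d)$ shows only one of these outcomes. The range condition ensures that the others add nothing, so it does not matter how individuals are linked across arms.

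**Remark 3.1.** Machado et al. (2019) assume that either $Y_1\ge Y_0$ with probability one or $Y_1\le Y_0$ with probability one. This model is a union of two support restrictions. By Theorem 3.1(a), monotonicity either leaves the identified set under each of them unchanged or makes it empty. Its identifying power in their setting therefore comes entirely from refuting one of the two directions. It disappears when the direction is known.

### 3.2 Identifying Power of Generalized Monotonicity

We first explain why three treatments are special. Consider the share of individuals who have $X_z=a$ and a profile in a given branch at $a$. The data identify how this share changes with $z$. What remains unknown is a mass common to all arms, which can be moved from one branch to another under exogeneity alone.

Under generalized monotonicity, the move is possible if that mass can first be assembled into always-takers. With three treatments this can be done in a product branch when there are three arms, and in a singleton branch for any number of arms. With four treatments it can fail even in a singleton branch.

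The exceptional cases do not arise for connected restrictions. Call $\mathcal S$ *connected* if any two profiles are joined by a sequence of profiles in which consecutive ones differ in one coordinate. Let $\bar{\mathcal S}$ be the product of the coordinate projections of $\mathcal S$, so that $\bar{\mathcal S}$ retains only the marginal supports.

**Corollary 3.1.** *Suppose $|\mathcal Z|\ge K\ge3$ and $\mathcal S$ is connected. The following are equivalent:*

*(i) Generalized monotonicity has no identifying power under $\mathcal S$.*

*(ii) For each $d$, neither $\ell_d(s_{-d})$ nor $u_d(s_{-d})$ depends on $s\in\mathcal S$.*

*(iii) $\Theta_0(P,\mathbf Q_{E,M}(\mathcal S))=\Theta_0(P,\mathbf Q_{E,M}(\bar{\mathcal S}))$ for every $P$ consistent with $\mathbf Q_{E,M}(\mathcal S)$.*

Statement (iii) says that $\mathcal S$ has no identifying power given generalized monotonicity. For these restrictions, then, either each assumption can improve on the other or neither can. The next result measures the improvement in the leading case.

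**Theorem 3.3.** *Suppose $\min\mathcal Y=0$, $\max\mathcal Y=1$ and $\mathcal S=\{s\in\mathcal Y^{\mathcal D}:s_0\le s_1\le\dots\le s_{K-1}\}$.*

*(i) For any $\mathcal Z$, any selection model $\mathbf Q$, any $P$ consistent with $\mathbf Q$ and any $d$,*
$$\underline\theta_d(P,\mathbf Q)\le(K-1)\,\underline\theta_d(P,\mathbf Q_E(\mathcal S)).$$

*(ii) If $|\mathcal Z|\ge K$, generalized monotonicity attains this factor. There is a $P$ at which $\mathbf Q_{E,M}(\mathcal S)$ point identifies $\theta_d=d/(K-1)$ for every $d$. Under $\mathbf Q_E(\mathcal S)$, the identified sets for $\theta_{K-1}$ and $\theta_{K-1}-\theta_0$ at this $P$ both equal $[1/(K-1),1]$.*

*(iii) Suppose $\mathcal Y=\{0,1\}$, $\mathcal Z=\mathcal D$, and $K$ is part of the input. Computing $\underline\theta_{K-1}(P,\mathbf Q_{E,M}(\mathcal S))$ is NP-hard, even when $P$ is known to be consistent with the model.*

**Remark 3.2.** At the $P$ in part (ii), neither treatment $0$ nor treatment $K-1$ is taken with probability above $1/(K-1)$ in any arm. With unrestricted outcomes, (1) gives the interval $[2/(K-1)-1,\,1]$ for $\theta_{K-1}-\theta_0$. For $K\ge3$, point identification thus needs both assumptions, and it does not rely on an arm in which everyone takes the same treatment.

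**Remark 3.3.** The distributions used to establish identifying power have many zero probabilities, but the phenomenon does not depend on them. For fixed $z^*$, the sharp bounds under $\mathbf Q_E(\mathcal S)$ and $\mathbf Q_{E,M}(\mathcal S)$ are continuous on the polytope of arrays $(p_z)$ consistent with the latter model (see, e.g., Bai, Shaikh and Vytlacil, 2026, Theorem 3.1). A strict improvement therefore persists on a relatively open subset.

**Remark 3.4.** Theorem 3.1 concerns the vector $\theta$ and the bounds on its coordinates. Its conditions for $\theta$ imply that there is no identifying power for any ATE. We do not claim that they are necessary for a particular ATE. We also do not classify the case $|\mathcal Z|<K$, although Theorem 3.2(i) and Example 5.4 apply there.

## 4 Examples in Which Generalized Monotonicity Has No Identifying Power

**Example 4.1.** If $K=2$, then $s_{-d}$ is a single cell and Assumption 3.1 always holds. Formula (1) therefore applies under $Y_0\le Y_1$, under $|Y_1-Y_0|\le\kappa$, and under any other support restriction, for any number of instrument values.

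**Example 4.2.** Suppose $\mathcal Y$ is partitioned into categories, and treatment can move the outcome only within a category. Any one potential outcome determines the category, and the others carry no further information. Assumption 3.1 holds for every $K$.

**Example 4.3.** Let $|\mathcal Z|\ge K=3$ and $\mathcal Y=\{0,1\}$. Suppose that two active treatments are equivalent and harmless, so that $Y_0\le Y_1=Y_2$ and $\mathcal S=\{000,011,111\}$. The only informative branches are $\{000\}$ and $\{011\}$, both at the cell $(0,0)$. By Theorem 3.1, generalized monotonicity has no identifying power. By Theorem 3.2(ii), some stronger restriction on potential treatments does.

**Example 4.4.** Let $K=3$ and $\mathcal Y=\{0,1,2\}$. Suppose that the untreated outcome is zero and that each individual responds to both active treatments or to neither:
$$\mathcal S=\{000\}\cup\big(\{0\}\times\{1,2\}\times\{1,2\}\big).$$
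Every branch is a product, so generalized monotonicity has no identifying power when $|\mathcal Z|=3$. The second set in the union is, however, a branch at $(0,0)$ that is informative for $\underline\theta_1$ and contains four profiles. Generalized monotonicity therefore has identifying power as soon as $|\mathcal Z|\ge4$.

## 5 Examples in Which Generalized Monotonicity Has Identifying Power

**Example 5.1.** For a three-arm trial with a binary outcome, the distribution in Theorem 3.3(ii) is generated by two equally likely types. The entries below are the pairs $(D_z,Y_{D_z})$:
$$\begin{array}{c|ccc} & z=0&z=1&z=2\\\hline \text{type 1}&(0,0)&(1,1)&(0,0)\\ \text{type 2}&(1,0)&(1,0)&(2,1)\end{array}$$
Under exogeneity and monotone treatment response, the successes in arms 1 and 2 may belong to the same individuals, so $\theta_2$ may be as small as $1/2$. The other individuals would then take treatment 0 when assigned to 2, but treatment 1 when assigned to 0. Generalized monotonicity rules this out. It forces the two groups of successes to be disjoint, and hence $\theta_2=1$.

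**Example 5.2.** Let $\mathcal Y=\{0,\dots,M\}$, and suppose $|Y_d-Y_{d-1}|\le\kappa$ for all $d\ge1$, where $\kappa$ is an integer with $1\le\kappa<M$. Repeatedly lowering a largest coordinate by one leads from any profile to the zero profile, so $\mathcal S$ is connected. Moreover, $u_0(s_{-0})=\min\{M,s_1+\kappa\}$ is not constant. By Corollary 3.1, generalized monotonicity has identifying power whenever $|\mathcal Z|\ge K\ge3$.

**Example 5.3.** In a $2\times2$ factorial design, suppose there is no interaction: $Y_{11}-Y_{10}=Y_{01}-Y_{00}$. If the other three outcomes equal $\min\mathcal Y$, then so does $Y_{11}$. On its own, however, $Y_{00}=\min\mathcal Y$ is compatible with $Y_{11}=\max\mathcal Y$. The range condition fails, so generalized monotonicity has identifying power when $|\mathcal Z|\ge4$.

**Example 5.4.** Let $K=3$ and $\mathcal Z=\{0,1\}$. Suppose, as in Kline and Walters (2016), that $D_0\ne D_1$ implies $D_1=2$. This is generalized monotonicity with $z^*(0)=z^*(1)=0$ and $z^*(2)=1$. Let $\mathcal Y=\{0,1,2\}$ and impose $Y_0\le Y_1\le Y_2$. Appendix B gives a $P$ at which the sharp upper bound on $\theta_1$ is $1/2$ with generalized monotonicity and at least $3/4$ without it.

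## Appendix A: Proofs of Main Results

Statements about individuals are understood to hold with probability one.

### A.1 Auxiliary Results

Let $Q\in\mathbf Q_{E,M}(\mathcal S)$ rationalize $P$, and let $x$ be a $k$-cell. Then:

- **(M1)** $X_z=x$ implies $X_{z^*(k)}=x$.
- **(M2)** If $p_z(x)=p_{z^*(k)}(x)$, then $X_z=x$ if and only if $X_{z^*(k)}=x$.

Property (M1) follows from Assumption 2.3. Property (M2) holds because nested events of equal probability coincide.

We describe populations by *tables*. A table has finitely many rows and one column for each $z\in\mathcal Z$. Its entries are cells, and the entries of each row must be contained in a single profile. Give the rows equal probability, assign each row such a profile, read column $z$ as $X_z$, and let $Z$ be uniform and independent. This defines an element of $\mathbf Q_E(\mathcal S)$. The resulting $P$ depends only on how often each cell occurs in each column. Tables that agree in these counts are *equivalent*.

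When $|\mathcal Z|\ge K$, we label the instrument so that $\mathcal D\subseteq\mathcal Z$. A table is *monotone* if, for all $k$, any $k$-cell that occurs in a row also occurs in column $k$ of that row. The distribution $P$ of a monotone table is consistent with $\mathbf Q_{E,M}(\mathcal S)$. By Lemma 2.1, every rationalization of that $P$ in $\mathbf Q_{E,M}(\mathcal S)$ satisfies (M1)–(M2) with $z^*(k)=k$.

Now fix $d$. The *value* of a row is $u_d(F)$, where $F$ is its set of entries. The value of a table is the average value of its rows, and it equals $\mathbb E[Y_d]$ for a suitable assignment of profiles. A monotone table is *rigid* if $\overline\theta_d(P,\mathbf Q_{E,M}(\mathcal S))$ does not exceed its value. We use the following observation repeatedly:

> (∗) If a rigid table is equivalent to a table of larger value, then generalized monotonicity has identifying power for $\overline\theta_d$.

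**Lemma A.1.** *Suppose $|\mathcal Z|\ge K\ge3$ and generalized monotonicity has no identifying power for $\overline\theta_d$. Let $B$ be a branch at a $j$-cell $a$, where $j\ne d$, and put $\mu=\max_{t\in B}t_d$. Then $u_d(s_{-d})=\mu$ for every $s\in B$.*

*Proof.* Fix $s\in B$ and let $c=(d,\mu)$.

*Step 1: $c$ is adjacent to every cell of $s_{-d}$.* It is adjacent to $a$ by the definition of $\mu$. Let $k\notin\{j,d\}$ and $b=(k,s_k)$. By the definition of a branch, there is a path of distinct cells $b=v_0,v_1,\dots,v_m=c$ in $\Gamma$ that avoids $a$. For $1\le i\le m$, let $c_i$ be the $d$-cell of a profile containing $v_{i-1}$ and $v_i$. Consider the following tables, in which $i$ runs from $1$ to $m$ and "other" stands for all remaining columns, including $j$:
$$\begin{array}{c|ccc} &k&d&\text{other}\\\hline \text{row }0&b&a&a\\ \text{row }i&v_i&c_i&v_i\end{array}\qquad\qquad\begin{array}{c|ccc} &k&d&\text{other}\\\hline \text{row }0&c&a&a\\ \text{row }i&v_{i-1}&c_i&v_i\end{array}$$
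The tables are equivalent. The left one is monotone, because $v_i=c_i$ whenever $v_i$ is a $d$-cell.

To see that the left table is rigid, take any rationalization in $\mathbf Q_{E,M}(\mathcal S)$. Individuals with $X_d\ne a$ reveal $Y_d$ in column $d$, so their contribution to $\mathbb E[Y_d]$ is that of rows $1,\dots,m$. An individual with $X_d=a$ has $X_j=a$ by (M1). Suppose she has $X_k=v_i$ for some $i\ge1$.

- If $v_i$ is a $d$-cell, then (M1) gives $X_d=v_i\ne a$.
- Otherwise, $v_i$ occurs exactly once in each column other than $d$, and (M1)–(M2) give $X_j=v_i\ne a$.

Both cases are contradictions. Hence $X_k=b$ and $Y_d\le u_d(\{a,b\})$, which proves rigidity.

Rows $1,\dots,m$ have the same values in both tables, so (∗) gives $u_d(\{a,b\})\ge\mu$. Every profile containing $a$ and $b$ lies in $B$, so equality holds. Thus some profile contains $a$, $b$ and $c$.

*Step 2: conclusion.* Let $r$ be the row with $(k,s_k)$ in column $k$ for each treatment $k\ne d$, and with $a$ in all other columns. Form a monotone table from $r$ and $|\mathcal Z|-1$ rows whose entries all equal $c$. By (M2), an individual with $X_d\ne c$ never reveals $c$, and so her row is $r$. The table is therefore rigid.

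By Step 1, there is an equivalent table with one row for each $z$, which agrees with $r$ in column $z$ and equals $c$ elsewhere. All its rows have value $\mu$. Since $r$ has value $u_d(s_{-d})$, (∗) gives $u_d(s_{-d})\ge\mu$. The reverse inequality holds because every profile containing $s_{-d}$ lies in $B$. ∎

### A.2 Proof of Theorem 3.2

*Part (i).* Under any $Q\in\mathbf Q_E(\mathcal S)$ we have $\ell_d(X_z)\le Y_d\le u_d(X_z)$ for all $z$. Hence $\Theta_0(P,\mathbf Q_E(\mathcal S))$ is contained in the box in (1). It remains to show that $\Theta_0(P,\mathbf Q)$ contains the box.

Fix a rationalization $Q\in\mathbf Q$ and a vertex of the box. For each individual, go through the treatments $d$ that she never takes, one at a time. If her current profile is $s$, replace $s_d$ by $u_d(s_{-d})$ or $\ell_d(s_{-d})$, according to the vertex. Each replacement keeps the profile in $\mathcal S$ and changes no $X_z$.

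For a never-taker of $d$, the cell $X_{z^*(d)}$ belongs to $s_{-d}$. By Assumption 3.1, her new outcome is therefore $u_d(X_{z^*(d)})$ or $\ell_d(X_{z^*(d)})$. Any other individual has $X_{z^*(d)}=(d,Y_d)$, so both quantities already equal $Y_d$. The modified distribution thus attains the vertex.

Mixtures of these distributions attain every point of the box. They rationalize $P$, and they lie in $\mathbf Q$ because the distribution of $(D_z)$ is unchanged.

Modifying only coordinate $d$ gives the corresponding statement for one bound: if no branch is informative for that bound, then no selection model has identifying power for it.

*Part (ii).* After changing the sign of the outcome if necessary, there are $d$, $s$ and $a\in s_{-d}$ with $u_d(s_{-d})<u_d(a)$. We may take $s_d=u_d(s_{-d})$.

Consider a monotone table with two rows. The first has $(k,s_k)$ in column $k$ for each treatment $k\ne d$, and $a$ elsewhere. The second has $(d,s_d)$ in column $d$, and $a$ elsewhere. Let $\mathbf Q$ be the selection model that permits only these two vectors $(D_z)$.

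Each treatment is observed with a single outcome. In any rationalization in $\mathbf Q$, every individual therefore reveals either $(d,s_d)$ or all of $s_{-d}$. Hence $\overline\theta_d(P,\mathbf Q)=s_d$. Exchanging the two entries of column $d$ gives an equivalent table of value $(s_d+u_d(a))/2>s_d$. ∎

### A.3 Proof of Theorem 3.1

Part (a) and sufficiency in part (d) follow from Section A.2. We prove sufficiency in (b) and (c), and then necessity in (b)–(d).

#### A.3.1 Sufficiency for three treatments

Let $K=3$, let $P$ be consistent with $\mathbf Q_{E,M}(\mathcal S)$, and fix $\lambda\in\mathbb R^3$. Call a branch *$\lambda$-informative* if it is informative for some $\overline\theta_d$ with $\lambda_d>0$ or for some $\underline\theta_d$ with $\lambda_d<0$. Suppose that every such branch is a product if $|\mathcal Z|=3$, and a singleton if $|\mathcal Z|\ge4$.

We show that $\lambda'\theta$ has the same maximum over the two identified sets. Taking $\lambda$ to be a signed unit vector gives the claim for a single bound. Letting $\lambda$ vary gives the claim for $\theta$, since both sets are compact and convex.

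For a branch $B$ at $a$, define
$$w_d(B)=\max_{s\in B}\lambda_ds_d,\qquad W(B)=\sum_dw_d(B).$$
If $a$ is not a $d$-cell, then
$$\max\{\lambda_dt_d:t\in\mathcal S,\ t_{-d}=s_{-d}\}=w_d(B)\quad\text{for all }s\in B.\tag{2}$$
Indeed, every such $t$ shares $a$ and one further cell with $s$, so $t\in B$. This gives "$\le$". Equality is clear if $B$ is a product. If $B$ is not $\lambda$-informative, the left side equals $\max\{\lambda_dt_d:t\in\mathcal S,\ a\in t\}$, which is at least $w_d(B)$. This last argument also shows that a branch which is not $\lambda$-informative maximizes $W$ among the branches at $a$.

For a rationalization $Q\in\mathbf Q_E(\mathcal S)$, let $B_z$ be the branch at $X_z$ that contains $\mathbf Y$. Put
$$V(Q)=\sum_d\mathbb E_Q\big[w_d(B_{z^*(d)})\big].$$
Then $V$ is linear in $Q$, and $\lambda'\theta(Q)\le V(Q)$.

*Step 1: an upper bound on $V$.* Let $B$ be a branch at $a$ with component $\Lambda$, and set $m_z(B)=Q\{X_z=a,\ \mathbf Y\in B\}$. A profile that meets $\Lambda$ has all its cells in $\Lambda\cup\{a\}$. Hence
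$$m_z(B)+p_z(\Lambda)=Q\{\mathbf Y\text{ meets }\Lambda\}\quad\text{for all }z.$$
With $n(B)=\min_zm_z(B)$, it follows that
$$m_z(B)=n(B)+\max_{z'}p_{z'}(\Lambda)-p_z(\Lambda).$$
The sum of $m_z(B)$ over the branches at $a$ is $p_z(a)$. Therefore $N(a)=\sum_{B\text{ at }a}n(B)$ is determined by $P$. For a constant $C$ that does not depend on the rationalization,
$$V(Q)=C+\sum_a\sum_{B\text{ at }a}n(B)W(B)\ \le\ C+\sum_aN(a)\max_{B\text{ at }a}W(B)=:\bar V.\tag{3}$$

*Step 2: $\bar V$ is attained under generalized monotonicity.* Let $Q$ maximize $V$ among the rationalizations in $\mathbf Q_{E,M}(\mathcal S)$, and suppose $V(Q)<\bar V$. By (3), there are branches $B$ and $B'$ at some $j$-cell $a$ with $n(B)>0$ and $W(B)<W(B')$. In particular, $B$ is $\lambda$-informative.

Let $G$ be the subpopulation with $\mathbf Y\in B$ and $X_{z^*(j)}=a$. By (M1) and $n(B)>0$, a positive mass of $G$ takes $j$ in every arm.

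For a member of $G$, the term $w_d(B_{z^*(d)})$ equals $\lambda_dy$ if $X_{z^*(d)}=(d,y)$. Otherwise $d\neq j$, and applying (2) to both $B_{z^*(d)}$ and $B$ shows that the term equals $w_d(B)$. On $G$, the term is thus a function of $X_{z^*(d)}$ alone. Consequently, $P$ and $V$ are unchanged by any rearrangement of $G$ that keeps profiles in $B$ and preserves the distribution of each $X_z$ on $G$.

We now find such a rearrangement that satisfies Assumption 2.3 and contains always-takers of $j$.

*Case 1: $|\mathcal Z|=3$ and $B$ is a product.* Order the arms as $z^*(j),z_1,z_2$. If $G$ has no always-takers of $j$, it contains positive masses with rows $(a,a,x)$ and $(a,x',a)$ for some $x,x'\ne a$. By (M1), $z^*$ maps the treatment of $x$ to $z_2$ and the treatment of $x'$ to $z_1$. These treatments therefore differ, and $\{a,x,x'\}\in B$ because $B$ is a product. Replace equal small masses of the two rows by $(a,a,a)$ and $(a,x',x)$. Assumption 2.3 is preserved.

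*Case 2: $B$ is a singleton.* Let $k$ and $l$ be the other two treatments, and let $\alpha_z$ and $\beta_z$ be the shares of $G$ that take them in arm $z$. Then $\gamma=\max_z(\alpha_z+\beta_z)<1$. With $U$ uniform on $[0,1)$, redefine the potential treatments on $G$ by
$$D_z=\begin{cases}k&\text{if }U<\alpha_z,\\ l&\text{if }\gamma-\beta_z\le U<\gamma,\\ j&\text{otherwise.}\end{cases}$$
Since $Q$ satisfies Assumption 2.3, $\alpha_z$ is maximized at $z^*(k)$ and $\beta_z$ at $z^*(l)$. Both vanish at $z^*(j)$. Hence Assumption 2.3 is preserved, and individuals with $U\ge\gamma$ always take $j$.

In either case, now give these always-takers a profile in $B'$. This preserves $P$ and Assumption 2.3. It raises their contribution to $V$ from $W(B)$ to $W(B')$ per unit mass, contradicting maximality. Thus $V(Q)=\bar V$.

*Step 3: from $V$ to $\lambda'\theta$.* Take the $Q$ of Step 2. For each individual and each treatment $d$ that she never takes, reset $Y_d$ to maximize $\lambda_dY_d$ given her other outcomes, one treatment at a time. If there are two such treatments, she reveals only one cell, and both changes keep her profile in the same branch at that cell.

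By (2), the new outcomes satisfy $\lambda_dY_d=w_d(B_{z^*(d)})$, where the branches are those before the change. For treatments that she does take, this equality already holds. We obtain a rationalization in $\mathbf Q_{E,M}(\mathcal S)$ with $\lambda'\theta=\bar V$. By (3), no rationalization in $\mathbf Q_E(\mathcal S)$ does better.

#### A.3.2 Necessity

No identifying power for $\theta$ implies none for each bound, and lower bounds become upper bounds when the sign of the outcome is changed. So suppose that $K\ge3$ and that generalized monotonicity has no identifying power for $\overline\theta_d$. Let $B$ be a branch at a $j$-cell $a$ that is informative for $\overline\theta_d$, and put $\mu=\max_{t\in B}t_d$. Lemma A.1 gives
$$u_d(s_{-d})=\mu<u_d(a)\quad\text{for all }s\in B.\tag{4}$$
Consider a row that contains $a$ and at least one other cell, and whose entries lie in a profile of $B$. If the row has a $d$-cell, its value is the outcome in that cell. Otherwise, its value is $\mu$ by (4).

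*Part 1: if $K=3$, then $B$ is a product.* Let $k$ be the treatment other than $j$ and $d$. If $B$ is not a product, there are a $k$-cell $b$ and a $d$-cell $c'=(d,y')$, each occurring in $B$, with $\{a,b,c'\}\notin\mathcal S$. Choose $b'$ with $\{a,b',c'\}\in B$, and let $c=(d,\mu)$. By (4), both $\{a,b,c\}$ and $\{a,b',c\}$ are profiles. Note that $b\ne b'$ and $c\ne c'$. The following tables are equivalent, and the left one is monotone:
$$\begin{array}{ccc}k&d&\text{other}\\\hline b&a&a\\ a&c'&a\\ c&c&a\\ b'&b'&a\end{array}\qquad\qquad\begin{array}{ccc}k&d&\text{other}\\\hline a&a&a\\ b'&c'&a\\ b&c&a\\ c&b'&a\end{array}$$
In any rationalization in $\mathbf Q_{E,M}(\mathcal S)$, everyone has $X_j=a$. By (M2), each of the last two rows on the left has mass $1/4$. The remaining individuals have $X_k\in\{b,a\}$ and $X_d\in\{a,c'\}$. Since $(X_k,X_d)=(b,c')$ is impossible, they make up the first two rows. Thus the left table is rigid.

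Its row values are $(\mu,y',\mu,\mu)$, while those on the right are $(u_d(a),y',\mu,\mu)$. By (4) and (∗), this is a contradiction. Necessity in (b) follows.

*Part 2: the case $|\mathcal Z|\ge4$.* Suppose that either $K\ge4$, or $K=3$ and $B$ is not a singleton. We choose distinct columns $k,l,h\ne j$ and distinct cells $x_1,x_2,x_3$ as follows.

- If $K\ge4$, take $s\in B$ with $s_d=\mu$ and any three treatments $k,l,h$ other than $j$. Put $x_1=(k,s_k)$, $x_2=(h,s_h)$ and $x_3=(l,s_l)$.
- If $K=3$, then $B$ is a product by Part 1. Take $k\ne j$ such that two different $k$-cells $x_1,x_2$ occur in $B$. Let $l$ be the remaining treatment, and let $x_3$ be the $l$-cell with the largest outcome occurring in $B$. Take $h\in\mathcal Z\setminus\mathcal D$.

In both cases, each of $\{a,x_1,x_3\}$ and $\{a,x_2,x_3\}$ lies in a profile of $B$. The following tables are equivalent, and the left one is monotone:
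$$\begin{array}{cccc}k&l&h&\text{other}\\\hline x_1&x_1&a&a\\ x_2&a&x_2&a\\ a&x_3&x_3&a\end{array}\qquad\qquad\begin{array}{cccc}k&l&h&\text{other}\\\hline x_1&x_1&x_3&a\\ x_2&x_3&x_2&a\\ a&a&a&a\end{array}$$
In any rationalization in $\mathbf Q_{E,M}(\mathcal S)$, (M2) implies that an individual who reveals $x_i$ does so in both columns in which it occurs. Any two of the $x_i$ share a column. The three events of revealing $x_1$, $x_2$ and $x_3$ are therefore disjoint, and each has probability $1/3$. Since everyone reveals $a$, the left table is rigid.

The first two rows have the same values in both tables, because $x_3$ either is not a $d$-cell or equals $(d,\mu)$. The third row has value $\mu$ on the left and $u_d(a)>\mu$ on the right. By (∗), this is a contradiction. Necessity in (c) and (d) follows. ∎

### A.4 Proof of Corollary 3.1

Suppose (i) holds. Fix $d$, and let $s,t\in\mathcal S$ differ only in coordinate $k$. If $k=d$, then $s_{-d}=t_{-d}$. Otherwise, choose $j\notin\{k,d\}$. The two profiles share their $j$-cell and their $d$-cell, so they lie in the same branch at the $j$-cell. Lemma A.1 gives $u_d(s_{-d})=u_d(t_{-d})$, and the same argument applies to $\ell_d$. Since $\mathcal S$ is connected, (ii) follows.

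Suppose (ii) holds. Then both $\mathcal S$ and $\bar{\mathcal S}$ satisfy Assumption 3.1, and they have the same $\ell_d(x)$ and $u_d(x)$ for every cell $x$. Theorem 3.2(i) gives (i) and (iii).

Finally, suppose (ii) fails, say with $u_d(s_{-d})<\max_{t\in\mathcal S}t_d$. Take a monotone table with a single row whose entries are the cells of $s_{-d}$. At its $P$, the sharp upper bound on $\theta_d$ is $u_d(s_{-d})$ under $\mathcal S$ and $\max_{t\in\mathcal S}t_d$ under $\bar{\mathcal S}$. Thus (iii) fails. ∎

### A.5 Proof of Theorem 3.3

*Part (i).* For a cell $x=(j,y)$, we have $\ell_d(x)=y\,\mathbf 1\{j\le d\}$. Fix a rationalization $Q\in\mathbf Q$. Replace each profile by
$$Y'_d=\max\{Y_j:j\le d,\ D_z=j\text{ for some }z\},$$
where the maximum of the empty set is $0$. The new profile is nondecreasing and agrees with the old one at every treatment that the individual takes. The new distribution therefore lies in $\mathbf Q$ and rationalizes $P$. By (M1),
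$$Y'_d\le\sum_{j=0}^d\ell_d(X_{z^*(j)}).$$
When $d=K-1$, the term $j=0$ can be dropped. Indeed, if the highest treatment that the individual takes is $h\ge1$, then $Y'_d=\ell_d(X_{z^*(h)})$. If it is $0$, then $Y'_d=\ell_d(X_{z^*(1)})$.

For every $d$, at most $K-1$ terms remain. The expectation of each is a valid lower bound on $\theta_d$ under $\mathbf Q_E(\mathcal S)$, so it is at most $\underline\theta_d(P,\mathbf Q_E(\mathcal S))$. This proves (i).

*Part (ii).* Take the table with rows $i=1,\dots,K-1$, where row $i$ has $(i,1)$ in column $i$ and $(i-1,0)$ in all other columns. This table is monotone.

Consider any rationalization in $\mathbf Q_{E,M}(\mathcal S)$. By (M1)–(M2), an individual who reveals $(i-1,0)$ does so in every column other than $i$, including column $0$. Column $0$ thus splits the population into $K-1$ groups of equal mass, with group $i$ having $X_0=(i-1,0)$.

The entries of column $i$ are $(i,1)$ and the cells $(h-1,0)$ for rows $h\ne i$. The latter are revealed only by the other groups, so group $i$ has $X_i=(i,1)$. Its members have $Y_{i-1}=0$ and $Y_i=1$, and hence $Y_d=\mathbf 1\{d\ge i\}$. It follows that $\theta_d=d/(K-1)$.

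Under $\mathbf Q_E(\mathcal S)$, column $0$ gives $\theta_0=0$ and column $K-1$ gives $\theta_{K-1}\ge1/(K-1)$. To attain this bound, form one row with $(i,1)$ in column $i$ for each treatment $i\ge1$, and with $(0,0)$ in all other columns. Every remaining entry of the original table has outcome zero. Distribute these entries, column by column, among $K-2$ rows with the zero profile. This gives an equivalent table with $\theta_{K-1}=1/(K-1)$. Convexity yields the whole interval $[1/(K-1),1]$.

*Part (iii).* Let $H$ be a graph with vertex set $\mathcal V$ of size $n\ge2$ and edge set $\mathcal E$. Its fractional chromatic number $\chi_f(H)$ is the least total weight of a nonnegative weighting of independent sets in which the sets containing each vertex have total weight one. It is at most $n$, and it is NP-hard to compute (Lund and Yannakakis, 1994).

Let $\mathcal D=\mathcal Z=\{0\}\cup\mathcal V\cup\mathcal E\cup\{\top\}$, ordered with $0$ first and $\top$ last. For $v\in\mathcal V$, let $p_z$ give the cell $(v,1)$ probability $1/n$ if $z=v$ or $z$ is an edge containing $v$, and probability zero otherwise. Put all remaining mass on the cell $(0,0)$.

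In any rationalization in $\mathbf Q_{E,M}(\mathcal S)$, Lemma 2.1 allows us to take $z^*(v)=v$. Let $I=\{v\in\mathcal V:X_v=(v,1)\}$. By (M2), $v\in I$ implies $X_e=(v,1)$ for every edge $e$ containing $v$. Hence $I$ is an independent set, and it contains each vertex with probability $1/n$. Moreover, $Y_\top=1$ whenever $I\ne\emptyset$.

Conversely, take any random independent set $I$ with these marginal probabilities; a uniformly chosen singleton is one. For $v\in I$, let the individual take $v$ in arm $v$ and in the arms of the edges containing $v$. Let her take $0$ in all other arms. Set $Y_d=1$ if $d\ge v$ for some $v\in I$, and $Y_d=0$ otherwise. This is a rationalization in $\mathbf Q_{E,M}(\mathcal S)$ with $Y_\top=\mathbf 1\{I\ne\emptyset\}$.

Thus $P$ is consistent with the model, and the sharp lower bound on $\theta_\top$ is the least possible probability that $I$ is nonempty. This equals $\chi_f(H)/n$. The construction has polynomial size, which proves (iii). ∎

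## Appendix B: Details of Example 5.4

Take $d=1$ and consider the following equivalent tables:
$$\begin{array}{cc|c}z=0&z=1&\text{value}\\\hline (1,1)&(2,2)&1\\ (0,0)&(2,0)&0\\ (2,1)&(2,1)&1\\ (1,0)&(1,0)&0\end{array}\qquad\qquad\begin{array}{cc|c}z=0&z=1&\text{value}\\\hline (1,1)&(2,1)&1\\ (0,0)&(2,2)&2\\ (2,1)&(1,0)&0\\ (1,0)&(2,0)&0\end{array}$$
The left table satisfies the restriction in Example 5.4. Under generalized monotonicity, (M2) gives each of its last two rows mass $1/4$. Since $Y_1\le Y_2$ rules out pairing $(1,1)$ with $(2,0)$, its first two rows are forced as well. The sharp upper bound on $\theta_1$ is therefore $1/2$. The right table attains $3/4$ in $\mathbf Q_E(\mathcal S)$.
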